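# The Round Complexity of Minimum-Power Multicast Routing in the SINR Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wan, Călinescu, and Yi (2004) gave centralized constant-approximation algorithms for min-power multicast routing and asked for efficient distributed implementations. We determine, up to a factor $n^{o(1)}$, how many rounds such an implementation needs in the worst case. We consider $n$ synchronized nodes in the plane that know their own $O(\log n)$-bit coordinates. They exchange $O(\log n)$-bit messages under SINR interference with path-loss exponent $\kappa\ge 2$, and their adjustable power suffices to span the network. For every ratio $13\le\rho\le n^{\kappa-1}$, the randomized round complexity of $\rho$-approximate routing, asymmetric or symmetric, is
$$\left(n^{\kappa-1}/\rho\right)^{1/(3\kappa-1)}\,n^{\pm o(1)}.$$
For constant ratios the exponent is $1/5$ when $\kappa=2$ and $1/4$ when $\kappa=3$. The lower bound holds already for unicast and for broadcast, and it allows carrier sensing. At the optimal exponent, our algorithm has ratio $12+o(1)$ for asymmetric multicast and $4+o(1)$ for symmetric multicast. In contrast, reproducing the output of the heuristics MST, BIP, SPF, or MIPF takes $\Omega(n^{1/3}/\log^5 n)$ rounds.

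**Index Terms**—Approximation algorithms, distributed algorithms, lower bounds, multicast routing, power control, SINR model.

## I. INTRODUCTION

A node of an ad hoc wireless network spends power $r^\kappa$ to cover a disk of radius $r$, where the constant $\kappa\ge2$ is the path-loss exponent. Many short hops are therefore much cheaper than one long hop, and the choice of relays largely decides how much energy a session consumes. Such a network has no central authority that knows where the relays are. The nodes must find a routing themselves, over a channel on which their messages interfere. This paper asks how long that takes.

Let $V$ be a set of $n$ nodes in the plane. A session consists of a source $s$ and a set $D$ of destinations, and the nodes of $S=\{s\}\cup D$ are its *terminals*. It is a unicast if $|D|=1$ and a broadcast if $S=V$. Let $G$ be the complete graph on $V$ with weights $\omega(uv)=\|uv\|^\kappa$, and let $W$ be the weight of a Steiner minimum tree for $S$ in $G$.

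### A. Min-Power Routing

A routing is a tree rooted at $s$ that contains $D$. In the *asymmetric* problem, each node pays the weight of its heaviest edge to a child. In the *symmetric* problem, it pays the weight of its heaviest incident edge. We denote the two minimum total powers by $\mathrm{opt}_a$ and $\mathrm{opt}_s$.

Wieselthier *et al.* [23] introduced the broadcast heuristics MST and BIP and their pruned multicast versions P-MST and P-BIP. Wan, Călinescu, and Yi [22] showed that pruning can lose a factor $\Omega(n)$. They obtained constant ratios through Steiner trees, in particular with the heuristics SPF and MIPF. Their analysis rests on a geometric constant whose value was later found by Ambühl [1]: if a finite set lies in a disk of radius $r$ and contains the center, then its minimum spanning tree has weight at most $6r^\kappa$. With this value, Lemma 4 and the proof of Theorem 8 in [22] give
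$$W\le 6\,\mathrm{opt}_a,\qquad W\le \mathrm{opt}_s. \tag{1}$$
The asymmetric power of a tree is at most its weight, and its symmetric power is at most twice its weight. A tree of weight $2W$ thus has ratios 12 and 4. Better centralized ratios are known [4], [9]. The paper [22] ends by naming efficient distributed implementation as an open challenge.

### B. Distributed Construction

We use a finite-precision version of the SINR model of Halldórsson and Mitra [11]. The nodes are distinct points of $\{0,\dots,\Delta-1\}^2$, where $\Delta$ is a power of two and $n\le\Delta\le n^{O(1)}$. Each node knows $n$, $\Delta$, its role in the session, and its own position, which is also its name. All nodes start together and work in synchronous rounds.

In a round, a node $u$ either listens or transmits one *word* of $O(\log n)$ bits at an integer power $P_u\le P_{\max}$. A listener $v$ receives the word of $u$ exactly when
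$$\frac{P_u\|uv\|^{-\kappa}}{N_v+\sum_{z\ne u}P_z\|zv\|^{-\kappa}}\ \ge\ \beta .$$
The sum is over the other transmitters, $\beta>0$ is a constant, and $\lceil4\beta(2\Delta)^\kappa\rceil\le P_{\max}\le n^{O(1)}$. The noise $N_v$ is uniform in $[1,2]$, independently for each listener and round. Its fluctuation rules out measurements of unlimited precision; our algorithms use only that $N_v\le2$. At the end, each node of the routing must know its parent and its power. Algorithms may be randomized.

In this model an undisturbed node can reach all others in one round, so the network diameter is no obstacle. Indeed, polylogarithmically many rounds suffice in the SINR model to build an efficiently schedulable spanning tree [11], or a spanning tree whose Euclidean length is within $O(\log n)$ of the minimum [14]. These guarantees do not give a constant ratio for power. Localized structures give ratio $O(n^{\kappa-1})$ for broadcast power [17], and distributed heuristics based on MST appear in [3]. In wired networks of small diameter, a minimum spanning tree takes about $\sqrt n$ rounds, even approximately [6], [15], [21]. We know of no earlier polynomial lower bound for min-power routing in the present model, and of no constant-ratio algorithm with an exponent below $1/2$.

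Put
$$\theta=\frac{\kappa-1}{3\kappa-1},\qquad \tau(n,\rho)=\left(\frac{n^{\kappa-1}}{\rho}\right)^{1/(3\kappa-1)}.$$
We prove that ratio $\rho$ requires $\tau(n,\rho)$ rounds, up to a factor $O(\log^5n)$. We then show that $n^{\theta+o(1)}$ rounds suffice to construct a routing of weight $(2+o(1))W$, and that $\tau(n,\rho)n^{o(1)}$ rounds suffice for every ratio $13\le\rho\le n^{\kappa-1}$. In particular, polylogarithmic time forces a ratio within a polylogarithmic factor of $n^{\kappa-1}$ or worse.

The lower bound combines the moving-cut method of [6], [21] with a multipole expansion [10] of the interference. The algorithm adapts random shifts [7], [19], sparse covers [2], hopsets [5], [12], and Mehlhorn's Steiner tree reduction [18]. Its main new ingredient is Lemma 5, which performs aggregation in time $n^{\theta+o(1)}$ on a restricted kind of cluster family. The rest of the algorithm is designed to need no other kind.

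Section II contains the lower bounds, Section III contains the algorithms, and Section IV summarizes the results and their limits.

## II. INTERFERENCE FORCES POLYNOMIAL TIME

In this section we ask less of an algorithm. Each node outputs only a power $p(v)$. Every destination must be reachable from $s$ along arcs $uv$ with $p(u)\ge\omega(uv)$, and the total power must be at most $\rho\cdot\max(\mathrm{opt}_a,\mathrm{opt}_s)$. We also allow shared randomness, unlimited local computation, and carrier sensing. That is, each listener reads its total received power, including noise, rounded down to $O(\log n)$ binary places.

Let $k,\sigma\ge2$ be integers with $8k^3\sigma\le n$, and put $w=k\sigma$ and $L=4kw$. The bad instances consist of the following integer points.

- Two *bars* are formed by the points with $x\in\{0,L\}$ and $0\le y\le w$.
- For $0\le i\le k$, *wire* $i$ is formed by the points $(x,i\sigma)$ with $\sigma\le x\le L-\sigma$.
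- The *left switch* of wire $i$ has $\sigma-1$ nodes. They lie at $(j,i\sigma)$, $1\le j<\sigma$, if the switch is *closed*, and at $(-j,i\sigma)$ if it is *open*. Right switches are defined by reflection in the line $x=L/2$.

These are $(k+1)(L-1)+2(w+1)\le 8k^3\sigma$ nodes. The remaining nodes are placed at $(-1,1),(-2,1),\dots$. A fixed translation puts all nodes into $\{0,\dots,n-1\}^2$. The source is $(0,0)$.

A *component* is a connected component of the graph of unit-length edges. Distinct components are at distance at least $\sigma$. Call a node *loud* if its output power is at least $\sigma^\kappa$. Only loud nodes reach another component.

*Lemma 1:* Suppose that Alice knows the left switches and Bob knows the right switches. With shared randomness and $O(t\log^5n)$ bits of communication, they can simulate any algorithm of $t\le k$ rounds so that, with probability $1-o(1)$, Alice learns the outputs of the nodes with $x\le L/2$ and Bob learns the others.

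*Proof:* The shared randomness fixes all coins and noise values. After $j$ rounds, Alice will know the states of the nodes with $x\le a_j=L-\sigma-jw$, and Bob those of the nodes with $x\ge L-a_j$. This holds for $j=0$, and $a_j\ge L/2$ for all $j\le k$. We describe what Bob sends for round $j+1$. Alice's message is symmetric.

Alice must determine what each listener $v$ with $x\le a_{j+1}$ observes. The nodes unknown to her are known to Bob, and they lie in the $O(\log n)$ rectangles
$$Q_r=(a_{j+1}+2^rw,\ a_{j+1}+2^{r+1}w]\times[0,w],\qquad r\ge0.$$
Identify the plane with $\mathbb C$, and let $z_r$ be the center of $Q_r$. For $z\in Q_r$, the number $\zeta=(z-z_r)/(v-z_r)$ satisfies
$$|\zeta|\le\frac{2^rw/\sqrt2}{(3/2)\,2^rw}<\frac12 .$$
The distances from $v$ to points of $Q_r$ thus differ by a factor of at most 3. Consequently, $v$ can receive a transmitter in $Q_r$ only if that transmitter emits at least a fraction $3^{-\kappa}\beta/(1+\beta)$ of the total power emitted in $Q_r$. There are $O(1)$ such transmitters. Bob sends their positions, powers, and words.

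It remains to describe the interference. We have
$$|v-z|^{-\kappa}=|v-z_r|^{-\kappa}\,\bigl|(1-\zeta)^{-\kappa/2}\bigr|^2 .$$
Truncate the binomial series of $(1-\zeta)^{-\kappa/2}$ at degree $q$. This gives a polynomial of degree at most $2q$ in the coordinates of $z$, with error $O(q^\kappa2^{-q})$ on $Q_r$. For each rectangle, Bob sends the moments
$$\sum_{u\in Q_r}P_u\,x_u^{\,i}\,y_u^{\,i'},\qquad i+i'\le2q,$$
where the sum is over transmitters. Given any constant $C$, a choice $q=O(\log n)$ lets Alice compute the total signal $I_v$ at every $v$ to within $n^{-C}$. Each rectangle has $O(\log^2n)$ moments, and each moment is an integer of $O(\log^2n)$ bits. The round therefore costs $O(\log^5n)$ bits.

Node $v$ receives $u$ exactly when $I_v+N_v\le(1+1/\beta)P_u\|uv\|^{-\kappa}$. Alice knows the right side for every $u$ that can be received. She thus determines the observation of $v$ correctly unless $I_v+N_v$ is within $n^{-C}$ of one of these thresholds or of a rounding boundary. In the true execution, $N_v$ is independent of $I_v$ and the thresholds, so this event has probability $n^{O(1)-C}$. For large $C$, a union bound over nodes and rounds completes the proof. ■

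*Theorem 2:* There is a constant $a>0$ such that the following holds for large $n$ and all $1\le\rho\le n^{\kappa-1}$. Any algorithm that produces a $\rho$-approximation with probability at least $2/3$ needs at least $\lfloor a\,\tau(n,\rho)/\log^5n\rfloor$ rounds in the worst case. This remains true if all sessions are unicasts, and also if all sessions are broadcasts.

*Proof:* Deciding whether two sets $A,B\subseteq\{1,\dots,k\}$ intersect requires $\Omega(k)$ bits of communication, even with shared randomness and error probability $2/5$ [13]. Fix a small constant $\epsilon>0$. For a sufficiently small constant $a'>0$, put
$$k=\lfloor a'\tau(n,\rho)\rfloor,\qquad \sigma=\lfloor n/(8k^3)\rfloor .$$
We may assume $k\ge\log n$, since the claim is otherwise trivial. Then $\sigma\ge n/(16k^3)\ge2$, and
$$k\sigma^\kappa\ \ge\ \frac{n^\kappa}{16^\kappa k^{3\kappa-1}}\ \ge\ \frac{\rho n}{\epsilon}. \tag{2}$$
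Suppose that the algorithm takes $t\le k$ rounds. Alice holds $A$, Bob holds $B$, and they apply Lemma 1.

For unicast, the destination is $(L,0)$. Alice closes exactly the left switches indexed by $A$, and Bob exactly the right switches indexed by $B$. If $A\cap B\neq\emptyset$, a path of unit edges with at most $L+2w+1\le n/k$ nodes joins the two terminals. By (2), a $\rho$-approximation then has no loud node. If $A\cap B=\emptyset$, the terminals lie in different components, and every feasible output has a loud node. Two more bits decide the problem.

For broadcast, the switches indexed by $A$ and $B$ are open and all others are closed. In particular, wire 0 joins the bars. Let $J$ be the set of indices $i\ge1$ such that the line $y=i\sigma$ is within range of a loud node. A loud node of range $r$ contributes at most $2r/\sigma+1\le3r^\kappa/\sigma^\kappa$ indices.

If $A\cap B=\emptyset$, there is only one component, so both optima are at most $n$. By (2), a $\rho$-approximation has $|J|\le3\epsilon k$. If $i\in A\cap B$, then wire $i$ is a component by itself, and every feasible output has $i\in J$.

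Each player computes the part of $J$ contributed by his or her half. If either part has more than $3\epsilon k$ elements, they answer that the sets intersect. Otherwise they exchange these parts and their input bits on $J$, and answer according to whether $A\cap B\cap J$ is empty. This takes $O(\epsilon\log(1/\epsilon)\,k)$ bits.

In both cases the answer is right whenever the algorithm and the simulation succeed. For small $\epsilon$ we obtain $t\log^5n=\Omega(k)$. ■

Since $\theta<1/3$, the next corollary shows that the known heuristics cannot be implemented at the exponent $\theta$.

*Corollary 3:* Computing the powers assigned by MST, BIP, P-MST, P-BIP, SPF, or MIPF, with probability at least $2/3$, takes $\Omega(n^{1/3}/\log^5n)$ rounds in the worst case.

*Proof:* On a broadcast, each of these heuristics coincides with MST or BIP [22]. Use the broadcast instance with $\sigma=2$ and $k=\lfloor(n/16)^{1/3}\rfloor$. If $A\cap B\ne\emptyset$, there is a loud node. Otherwise MST uses only unit edges, and each step of BIP raises a power by at most 1. No squared distance equals 3, so making a node loud would need an increase of at least $2^\kappa-2^{\kappa/2}\ge2$. Hence there is no loud node. The claim follows from Lemma 1 and [13]. ■

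## III. NEAR-OPTIMAL DISTRIBUTED ALGORITHMS

We will eventually run the algorithm on a sample of the nodes. In Sections III-A to III-D, therefore, $V$ has at most $m$ nodes for a known $m\le n$. Word length and asymptotic notation still refer to $n$. Let $T$ be the power of two with $m^\theta\le T<2m^\theta$. The value of $\theta$ is chosen so that
$$(m/T)^{1-1/\kappa}\le T^2. \tag{3}$$

A quantity is *small* if it is at most $2^{O(\log^{4/5}n)}$. A procedure is *fast* if it takes $T$ times a small number of rounds. All small bounds below are explicit functions of $n$, so the nodes can follow a fixed schedule. "W.h.p." means with probability $1-n^{-C}$ for an arbitrarily large constant $C$. Only polynomially many such events are used.

Let $d$ be the shortest-path metric of $G$, and let $B(v,R)=\{u:d(u,v)<R\}$. Let $\mathrm{mst}(S)$ be the weight of a minimum spanning tree of $S$ under $d$, so that $W\le\mathrm{mst}(S)\le2W$. We assume $|S|\ge2$. We treat weights as if they fit in a word. Rounding them up to multiples of $1/n$ costs a factor $1+1/n$, which is absorbed in the error terms.

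### A. Communication Inside Clusters

For a power of two $\ell$, an *$\ell$-cell* is a square $[i\ell,(i+1)\ell)\times[j\ell,(j+1)\ell)$. Two $\ell$-cells are *adjacent* if they share a side or a corner. The *leader* of a nonempty cell is its node with the least name.

*Lemma 4:* For any $\ell$ and $a\ge1$, the leaders of all $\ell$-cells can each deliver a word to all nodes within distance $a\ell$ in $O(a^2\log n)$ rounds.

*Proof:* This is the usual spatial reuse argument. Color the cells by their indices modulo $z=\lceil Ca\sqrt{\log n}\,\rceil$, and give each color one round. Its leaders transmit at power $P=\lceil4\beta\min(a\ell,2\Delta)^\kappa\rceil$. An intended receiver gets a signal of at least $\max(4\beta,P/(a\ell)^\kappa)$. Its interference is at most
$$\sum_{j\le\Delta}8j\,P\,(jz\ell/2)^{-\kappa}=O\bigl(P\log n/(z\ell)^\kappa\bigr).$$
For a large constant $C$, noise and interference are each at most $1/(2\beta)$ times the signal. ■

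Applying Lemma 4 for $\ell=1,2,4,\dots$ elects all leaders. It also lets messages move up and down the quadtree of cells.

An *item* is a key with a value, and items are totally ordered. A *selection* of size $t$ keeps the best item for each key, and then the best $t$ of these. Partial selections can be combined in any order, and repeated inputs do no harm. Minimum, broadcast, and union of at most $t$ elements are special cases. All our selections have small size and small items.

A *cluster* is a set of nodes named after one of its members. Names within a family are distinct, and each node knows the names of its clusters. A family is *thin* if, for a known power of two $\sigma$ and a small $K$,

- each $\sigma$-cell meets at most $K$ clusters, and
- any two nodes of a cluster are joined, inside the cluster, by a path of weight at most $K\sigma^\kappa$.

The next lemma is a form of part-wise aggregation [8]. Its first stage resembles component labeling on a pyramid computer [20], and its last stage uses random delays [16].

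*Lemma 5:* In a thin family, w.h.p., a fast procedure gives all members of every cluster the selection of the items that its members supply for it.

*Proof:* Enlarging $\sigma$ and $K$ by small factors, we may assume that the paths have weight at most $\sigma^\kappa$. Their edges then have length at most $\sigma$. So for $\ell\ge\sigma$, the $\ell$-cells meeting a cluster form a connected set under adjacency.

We move up the quadtree. For each unfinished cluster meeting its cell, a leader holds a record with the partial selection from that cell. Up to side $\sigma$, each leader has at most $K$ records.

*Narrow clusters.* For $\ell=\sigma,2\sigma,\dots,T\sigma$, each leader obtains the records from the $5\times5$ block of $\ell$-cells around it. By connectivity, it can tell whether all cells meeting a cluster $X$ fit in a $2\times2$ block. If so, every leader concerned computes the result, and $X$ is finished. Otherwise the records of $X$ move on.

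In the latter case, $X$ has Euclidean diameter more than $\ell$. From any of its nodes, a path with edges of length at most $\sigma$ leads to distance more than $\ell/2$. Hence $X$ meets $\Omega(\ell/\sigma)$ cells of side $\sigma$ within distance $\ell/2$ of that node. Only $O((\ell/\sigma)^2)$ such cells lie near a given $2\ell$-cell, and each meets at most $K$ clusters. The $2\ell$-cell therefore meets $O(K\ell/\sigma)=O(KT)$ unfinished clusters, and every level is fast.

Call the cells of side $T\sigma$ *tiles*. Each tile now meets $O(KT)$ unfinished clusters.

*Populous clusters.* Sample each node with probability $\min(1,CT\log n/m)$. W.h.p., $O(T\log n)$ nodes are sampled, and they hit every cluster with more than $m/T$ nodes. The $O(KT\log n)$ names of the clusters that were hit are sent to the root of the quadtree and announced to all. The records of those still unfinished are then combined up to the root. This is fast.

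*Remaining clusters.* Each remaining cluster $X$ has at most $m/T$ nodes. By Hölder's inequality and (3), a simple path in $X$ of weight at most $\sigma^\kappa$ has Euclidean length at most
$$(m/T)^{1-1/\kappa}\sigma\le T^2\sigma .$$
It can be cut at nodes into $O(T)$ pieces of length at most $T\sigma$. The ends of a piece lie in equal or adjacent tiles. The adjacency graph of the tiles meeting $X$ thus has diameter $O(T)$.

The tile containing the node after which $X$ is named starts a breadth-first search of this graph, after a uniform random delay in $\{1,\dots,T\}$. Each tile transmits once for $X$. This transmission falls in a given step with probability at most $1/T$, independently over clusters. W.h.p., each tile has $O(K\log n)$ transmissions per step. By Lemma 4, each of the $O(T)$ steps takes a small number of rounds. Running the schedule backward collects the selection at the starting tile, and running it forward distributes the result.

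Finally, all results go down the quadtree along the routes by which the records came up. ■

### B. Sparse Covers

We use the random shifts of Miller, Peng, and Xu [19]. Let $H$ be an unweighted graph with at most $n$ named vertices. Each vertex $c$ draws an exponential variable of mean $h$, and $\delta_c$ denotes its integer part. Put
$$\mathrm{sc}(c,x)=\delta_c-\mathrm{dist}_H(c,x),\qquad M(x)=\max_c\mathrm{sc}(c,x).$$
Then $M\ge0$, and $M$ changes by at most 1 along an edge. W.h.p., every $\delta_c$ is $O(h\log n)$. Let $\nu_\gamma(x)$ count the vertices $c$ with $\mathrm{sc}(c,x)\ge M(x)-\gamma$. The following estimate is known [7], [19].

*Lemma 6:* For every integer $t\ge1$, $\Pr[\nu_\gamma(x)>t]\le(1-e^{-(\gamma+1)/h})^t$.

*Proof:* If $\nu_\gamma(x)>t$, the $t+1$ largest unrounded scores lie within $\gamma+1$ of each other. Condition on the $(t+1)$st largest and on the identities of the first $t$. By memorylessness, each of those $t$ exceeds it by more than $\gamma+1$ with probability at least $e^{-(\gamma+1)/h}$, independently. ■

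In the *$h$-partition* of $H$, each vertex $x$ joins the *center* $c$ of highest score, with ties broken by name. If $x\ne c$, the next vertex $y$ on a shortest path to $c$ joins $c$ too, and $M(y)=M(x)+1$. Any neighbor with these two properties may serve as the *parent* of $x$. Thus each part has a spanning tree, of depth $O(h\log n)$ w.h.p.

At most $\nu_2(x)-1$ other parts are adjacent to $x$. For $h\ge6$, Lemma 6 shows that this number is $O(\log n)$ w.h.p. and has mean at most $e^{3/h}-1\le4/h$. In particular, each edge of a fixed spanning forest is cut with probability at most $4/h$. Hence
$$\mathbb E[\text{number of parts}]\le(\text{number of components of }H)+\frac4h\bigl(|V(H)|-1\bigr). \tag{4}$$

In an *exchange* on $H$, each vertex learns a selection of the lists held by itself and its neighbors. If $c$ is among the best $t$ centers for $x$, it is also among the best $t$ for the next vertex on a shortest path to $c$. So for $\gamma=O(h)$, w.h.p., $O(h\log n)$ exchanges of size $O(\log n)$ tell each $x$ all the vertices counted by $\nu_\gamma(x)$. Once the partition is known, a selection within every part takes $O(h\log n)$ exchanges restricted to edges inside parts.

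Put $\Lambda=2^{\lceil\sqrt{\log n}\rceil}$, $\sigma_i=\Lambda^i$, and $R_i=\sigma_i^\kappa$. Choose $I=O(\sqrt{\log n})$ with $R_I\ge n^3(2\Delta)^\kappa$.

*Lemma 7:* W.h.p., a fast procedure constructs families $\mathcal C_0,\dots,\mathcal C_I$ with the following properties, where $K=2^{O(\sqrt{\log n}\,\log\log n)}$.

1. Each $\sigma_i$-cell meets at most $K$ clusters of $\mathcal C_i$.
2. Any two nodes of a cluster of $\mathcal C_i$ are joined inside it by a path of weight at most $KR_i$.
3. Each node $v$ knows a cluster $\mathrm{home}_i(v)\in\mathcal C_i$ that contains $B(v,R_i)$.

*Proof:* Let $\mathcal C_0$ consist of the singletons. Suppose that $\mathcal C_i$ is built and satisfies property 2 with a factor $K_i$.

For $Y\in\mathcal C_i$, let $Y^+$ consist of all nodes in the $\sigma_{i+1}$-cells that meet $Y$ and in the cells adjacent to those. Let $H$ be the graph on $\mathcal C_i$ in which $Y$ and $Z$ are adjacent when $Y^+\cap Z^+\ne\emptyset$. An exchange on $H$ is fast. We take a selection in each $\sigma_{i+1}$-cell, pass it twice between adjacent nonempty cells, return it to the nodes, and apply Lemma 5 to $\mathcal C_i$.

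Draw shifts with $h=\gamma=\lceil\Lambda^\kappa\rceil$, and define
$$\mathcal S_c=\{Y:\mathrm{sc}(c,Y)\ge M(Y)-2\gamma\},\qquad X_c=\bigcup_{Y\in\mathcal S_c}Y^+ .$$
The nonempty sets $X_c$ form $\mathcal C_{i+1}$, and $X_c$ inherits the name of $c$.

For property 1, fix a $\sigma_{i+1}$-cell and a cluster $Y_0\in\mathcal C_i$ meeting it. If $X_c$ meets the cell, then $\mathcal S_c$ contains $Y_0$ or a neighbor of $Y_0$. So there are at most $\nu_{2\gamma+2}(Y_0)=O(\log n)$ such $c$. The nodes learn these names by one more selection over neighboring cells.

For property 2, note that if $Y\in\mathcal S_c$, then a shortest path in $H$ from $Y$ to $c$ stays in $\mathcal S_c$. It has $O(\gamma\log n)$ edges. Any two nodes of $Y^+$ are joined inside $Y^+$ with weight $K_iR_i+O(R_{i+1})$. Hence
$$K_{i+1}=O(\log n)\,(K_i+\Lambda^\kappa),$$
which gives the stated $K$ after $I$ levels.

For property 3, consider a path from $v_0=v$ of weight less than $R_{i+1}$. Its edges are shorter than $\sigma_{i+1}$. Let $v_{j+1}$ be the first node at path weight at least $R_i$ beyond $v_j$. The nodes from $v_j$ up to, but excluding, $v_{j+1}$ lie in $\mathrm{home}_i(v_j)$, and $v_{j+1}\in\mathrm{home}_i(v_j)^+$. The path is thus covered by clusters within distance $\gamma$ of $\mathrm{home}_i(v)$ in $H$. All these clusters belong to $\mathcal S_c$, where $c$ has the highest score at $\mathrm{home}_i(v)$. Set $\mathrm{home}_{i+1}(v)=X_c$. ■

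Lemma 5 is applied directly at each level, so the running times of the levels add rather than multiply.

### C. Shortest Paths

Put $\eta=1/\log^2n$. Each node $v$ gets a list $\mathcal L(v)$ of *hubs*, of two kinds.

First, for every power of two $\ell\le\Delta$, the list contains the leaders of $\ell$-cells that lie within distance $4\ell/\eta$ of $v$. In particular, it contains $v$.

Second, put $q=\lceil\log^{1/4}n\rceil$ and form $V=V_1\supseteq\dots\supseteq V_q$ by retaining nodes with probability $n^{-1/q}$ at each step. Let $V_{q+1}=\emptyset$. The hubs of a cluster $X\in\mathcal C_i$ are the nodes of the last nonempty set $X\cap V_j$. W.h.p. there are $O(n^{1/q}\log n)$ of them. They are added to the lists of all members of $X$.

All lists are small. Let $Z(g)=\{v:g\in\mathcal L(v)\}$. For $g\in\mathcal L(v)\setminus\{v\}$ we call $gv$ a *star edge*, and its data are stored at $v$. Two operations are fast.

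- In a *down step*, each $g$ sends a small message to all of $Z(g)$.
- In an *up step*, each $g$ learns a selection of the items that $Z(g)$ supplies for it.

For hubs of the second kind, this is Lemma 5. For the first kind, the nodes of an $\ell$-cell together have $O(\eta^{-2})$ hubs of level $\ell$. Their items are combined at the leader of the cell, and Lemma 4 does the rest.

It follows that each node can name one neighbor along a star edge and fetch that neighbor's current message. It can also send items to that neighbor, each recipient learning a selection of what was addressed to it. If the neighbor is the hub of the edge, this is one down or up step. Otherwise the node announces the name and the items in a down step, and any reply comes in an up step.

Star edges nearly preserve distances. Given $u$ and $v$, choose $\ell\le\max(1,\eta\|uv\|)<2\ell$, and let $g$ lead the $\ell$-cell of $v$. Then $g\in\mathcal L(u)\cap\mathcal L(v)$ and $\|gv\|\le2\eta\|uv\|$. So
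$$\omega(ug)+\omega(gv)\le(1+O(\eta))\,\omega(uv). \tag{5}$$

Call a star edge $gv$ *safe* if $B(g,2d(g,v))\subseteq Z(g)$. The next lemma adapts the hopset arguments of [5], [12].

*Lemma 8:* There is a small $b$ such that any two nodes $u\neq v$ are joined by a walk of at most $b$ star edges, of total charge at most $(1+O(\eta))\,d(u,v)$. Here each edge $xy$ either is charged $\omega(xy)$, or is safe, satisfies $d(x,y)\le d(u,v)/2$, and is charged $d(x,y)$.

*Proof:* Put $K'=K\Lambda^\kappa$. For $g\in V_j$ and $0<r\le R_I$, either $B(g,r)\subseteq Z(g)$, or some $g'\in V_{j+1}$ has $d(g,g')\le K'r$. Indeed, take the least $i$ with $R_i\ge r$. Either $g$ is a hub of $\mathrm{home}_i(g)$, or this cluster contains a node of $V_{j+1}$. The first case always holds if $i=0$, and $R_i<\Lambda^\kappa r$ otherwise.

Let $\delta=d(u,v)$ and $r_j=\delta\,(\eta/2K')^{q-j}$ for $1\le j\le q$. By (5), some path $P$ of star edges from $u$ to $v$ has weight at most $(1+O(\eta))\delta\le2\delta$.

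Suppose that the walk has reached $x\in P$. Put $g_1=x$. While $B(g_j,r_j)\not\subseteq Z(g_j)$, choose $g_{j+1}\in V_{j+1}$ with $d(g_j,g_{j+1})\le K'r_j$. This stops at some $j\le q$, and then
$$d(x,g_j)\le K'(r_1+\dots+r_{j-1})\le\eta r_j .$$
Let $y$ be the last node of $P$ at path weight at most $r_j/4$ beyond $x$. Both $x$ and $y$ are within $r_j/2\le\delta/2$ of $g_j$ under $d$. Hence $g_jx$ and $g_jy$ are safe edges, or are trivial. The walk goes from $x$ through $g_j$ to $y$ and, unless $y=v$, takes the next edge of $P$.

This move costs at most $2\eta r_j$ more than following $P$. Every move but the last advances by more than $r_j/4\ge r_1/4$. The total excess is thus at most $18\eta\delta$. The number of edges is $O((2K'/\eta)^q)=2^{O(\log^{3/4}n\,\log\log n)}$, which is small. ■

*Lemma 9:* W.h.p., a fast procedure gives each star edge $e$ a label $\lambda(e)$, equal to the weight of an associated walk of star edges between its ends, such that any nodes $u,v$ are joined by at most $b$ star edges of total label at most $(1+o(1))\,d(u,v)$. Given any set of star edges, marking the edges of their associated walks is also fast.

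*Proof:* Start with $\lambda=\omega$ and run $O(\log n)$ phases. In a phase, for every hub $g$, run $b$ Bellman–Ford iterations from $g$, using the current labels and only the nodes of $Z(g)$. At the end of the phase, replace $\lambda(gv)$ by the value found for $v$.

All searches run together. Each node $v$ keeps a table with one entry for each $g\in\mathcal L(v)$. In an iteration, each hub $g'$ sends its table down. Each $v\in Z(g')$ relaxes the edge $g'v$ in both directions for all $g\in\mathcal L(g')\cap\mathcal L(v)$. An up step returns the best new values to $g'$. This is fast.

We claim that after phase $j$, every safe edge $gv$ with $d(g,v)<2^j$ has $\lambda(gv)\le(1+O(\eta))^j\,d(g,v)$. This is vacuous for $j=0$. For the inductive step, take the walk of Lemma 8 from $g$ to $v$. Its charge is less than $2d(g,v)$, so it stays in $Z(g)$. Its edges charged by $d$ are covered by the induction hypothesis, and the others satisfy $\lambda\le\omega$. This proves the claim. Since $\eta\log n=o(1)$, one more application of Lemma 8 gives the distance bound.

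Each stored number is an initial value, a copy of an earlier number, or the sum of one earlier table entry and one label. To mark the walks, flag the requested labels and run the computation backward, passing each flag to the numbers from which its number was obtained. A node stores a small number of values, so the flags addressed to it fit in one selection. Mark an edge when its initial label is flagged. ■

### D. Asymmetric and Symmetric Multicast Routing

Corollary 3 shows that we cannot afford an exact minimum spanning tree. We first find a light connected subgraph and then turn it into a rooted tree.

*Lemma 10:* With probability $1-o(1)$, a fast procedure marks a connected subgraph $F$ of star edges that contains $S$ and has weight at most $(1+o(1))\,\mathrm{mst}(S)$.

*Proof:* Run $b$ Bellman–Ford iterations from the set $S$ with the labels $\lambda$. Each node $v$ obtains a terminal $\pi(v)$ and a walk to it of weight $f(v)\le(1+o(1))\,d(v,S)$. The predecessor pointers form a forest of depth $b$ on the pairs (node, iteration). By fetching and sending along these pointers, each terminal $t$ can broadcast to $\pi^{-1}(t)$ and collect a selection from it. Both operations are fast.

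As in [18], each star edge $uv$ with $\pi(u)\ne\pi(v)$ defines a *link* between $\pi(u)$ and $\pi(v)$. Its cost is $f(u)+\omega(uv)+f(v)$, rounded up to a power of $1+\eta$. Let $\Gamma$ be the multigraph of links on $S$.

Take terminals $t,t'$ and a lightest path of star edges between them. By (5), every link arising from this path costs at most $(1+o(1))\,d(t,t')$, and these links connect $t$ to $t'$. Comparing numbers of components at each cost threshold, we find that a minimum spanning tree of $\Gamma$ costs at most $(1+o(1))\,\mathrm{mst}(S)$.

A search from $s$ alone gives an estimate of $\max_{t\in S}d(s,t)\le W$ within a factor $1+o(1)$. Announce it through the quadtree, and discard all links costing more than twice this estimate. The remaining links connect $S$ and cost at most $4W$. They have $O(\log^3n)$ possible costs, which we process one at a time.

For a cost $w$, let $i$ be the largest level with $KR_i\le w/2$, or $i=0$ if there is none. Then $R_i\ge w/(2K\Lambda^\kappa)$. Divide the terminals into *groups* according to $\mathrm{home}_i$. Any two terminals of a group are connected by links cheaper than $w$.

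Consider a maximal subset of $S$ with pairwise distances at least $R_i$ under $d$. A tour around the Steiner minimum tree shows that it has at most $1+2W/R_i$ nodes. The home of every terminal contains one of them, and each lies in at most $K$ clusters. So the number $n_w$ of groups satisfies
$$n_w\le K(1+2W/R_i)\le 8K^2\Lambda^\kappa\,W/w. \tag{6}$$

With $h=K^2\Lambda^\kappa\log^4n$, do the following.

1. Compute the $h$-partition of the graph $H_1$ whose vertices are the groups and whose edges are the links cheaper than $w$.
2. Compute the $h$-partition of the graph $H_2$ whose vertices are the parts from step 1 and whose edges are the links of cost $w$.
3. Each vertex of $H_2$ keeps one link to its parent, if it has one, and one link to each other adjacent part.

An exchange on $H_1$ is fast. Lists go from the terminals to their nodes, across the qualifying star edges by a down step and an up step, back to the terminals, and through the groups by Lemma 5. The node storing an edge can tell whether it qualifies, because the hub includes its own data in the down step. An exchange on $H_2$ is done in the same way, followed by a selection within the parts of $H_1$. Items record the star edge they cross, which identifies the links in step 3.

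Each vertex of $H_2$ is a set of terminals connected by cheaper links, and step 3 preserves the components of $H_2$. By induction on $w$, the kept links of cost at most $w$ have the same components as all links of cost at most $w$. In particular, the kept links connect $S$.

Let $c_w^-$ and $c_w$ be the numbers of components formed by the links of cost less than $w$ and at most $w$. A minimum spanning tree of $\Gamma$ has exactly $c_w^--c_w$ links of cost $w$, and we keep at least that many.

By (4), $H_2$ has at most $c_w^-+4n_w/h$ vertices in expectation. It has at least $c_w$ parts. The expected number of links kept between different parts is at most $4n_w/h$. So we keep at most $c_w^--c_w+8n_w/h$ links of cost $w$ in expectation. By (6), the expected excess over a minimum spanning tree of $\Gamma$ is
$$\sum_w 8wn_w/h=O(W/\log n).$$
By Markov's inequality, the excess is $o(W)$ with probability $1-o(1)$.

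For each kept link, mark its star edge $uv$ and the walks from $u$ and $v$ to their terminals. This uses the predecessor pointers and Lemma 9. The marked edges form $F$. ■

*Lemma 11:* Given a connected subgraph $F$ of marked star edges that contains $s$, a fast procedure constructs, with probability $1-o(1)$, a tree on the nodes of $F$ of weight at most $(1+o(1))\,\omega(F)$. The tree is rooted at $s$, and each of its nodes learns its parent and its farthest child.

*Proof:* We build partitions $\mathcal P_0,\dots,\mathcal P_I$ of the nodes of $F$ into *fragments*, each with a spanning tree. Each $\mathcal P_i$ will be thin with cell side $\sigma_i$. Start with singletons, and put $\mu=\log n$. Level $i$ has two steps.

1. Call two fragments of $\mathcal P_{i-1}$ adjacent if an edge of $F$ of weight at most $\mu R_i$ joins them. Compute the $4\mu\Lambda^\kappa$-partition, and attach each fragment to its parent by such an edge. Call the resulting partition $\mathcal Q_i$.
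2. Call two fragments of $\mathcal Q_i$ adjacent if they meet a common $\sigma_i$-cell. Compute the $6$-partition, and attach each fragment to its parent by an edge inside a common cell. The result is $\mathcal P_i$.

A merged fragment takes the name of its center. The edges of step 2 have weight at most $2^{\kappa/2}R_i$.

We choose these edges so that they can be treated as star edges. In each cell, elect as *anchor* a node whose fragment has the highest value $M$, breaking ties by center and then by node name. Suppose that a fragment $x$ has a possible parent meeting this cell. Then the anchor's fragment has value $M(x)+1$ and the same center as $x$, so it is a possible parent too. We therefore always attach to an anchor, and we add each anchor to the hub lists of its cell.

Step 2 ensures that, w.h.p., each $\sigma_i$-cell meets $O(\log n)$ fragments of $\mathcal P_i$. If the trees of $\mathcal P_{i-1}$ have weighted diameter at most $\alpha_{i-1}R_{i-1}$, those of $\mathcal P_i$ have weighted diameter at most $\alpha_iR_i$, where
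$$\alpha_i=O(\log^3n)\,(\alpha_{i-1}+\mu\Lambda^\kappa).$$
Thus $\alpha_i$ is small and $\mathcal P_i$ is thin. Exchanges in step 1 use down and up steps and Lemma 5. Exchanges in step 2 use selections within cells and within the parts of step 1. Every level is therefore fast.

Let $e_i=\mathbb E|\mathcal Q_i|-1$, with $\mathcal Q_0=\mathcal P_0$. Since all weights are at least 1, we have $R_0e_0\le\omega(F)$. Since $F$ is connected, the graph of step 1 has at most $1+\omega(F)/(\mu R_i)$ components. By (4) and induction,
$$R_ie_i\le\frac{\omega(F)+R_{i-1}e_{i-1}}{\mu}\le\frac{2\,\omega(F)}{\mu}\qquad(i\ge1).$$
The edges added in step 2, over all levels, have expected weight $O(I\,\omega(F)/\mu)=o(\omega(F))$. The other tree edges are distinct edges of $F$. Also $e_I\le1/n$, by the choice of $I$. By Markov's inequality, with probability $1-o(1)$ we end with a single tree of the required weight.

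We orient this tree by undoing the merging steps in reverse order. Each current fragment has an *entry* node, initially $s$. It consists of subfragments arranged in a rooted tree of small depth. The subfragment containing the entry inherits it. From there we follow the parent edges to the center, one at a time, and reverse them. All other edges keep their direction. Every other subfragment now has one incoming edge $xy$. It takes $y$ as its entry, and $y$ takes $x$ as its parent.

Each move along a parent edge needs one message over a star edge and one selection within subfragments. The orientation is thus fast. Finally, every node sends its position to its parent, which selects the farthest child. ■

*Theorem 12:* In the model of Section I-B, on a network of at most $m\le n$ nodes, a routing of weight at most $(1+o(1))\,\mathrm{mst}(S)$ can be constructed in $m^\theta n^{o(1)}$ rounds with probability $1-o(1)$. Its asymmetric ratio is at most $12+o(1)$ for multicast, $6+o(1)$ for broadcast, and $1+o(1)$ for unicast. Its symmetric ratio is at most $4+o(1)$.

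*Proof:* Combine Lemmas 10 and 11. The multicast ratios follow from (1) and $\mathrm{mst}(S)\le2W$. For a broadcast, $\mathrm{mst}(S)=W$. For a unicast, $\mathrm{mst}(S)=\mathrm{opt}_a$. ■

### E. Trading Power for Time

We now return to the full network of $n$ nodes and match Theorem 2 for larger ratios.

*Theorem 13:* In the model of Section I-B, for every $13\le\rho\le n^{\kappa-1}$, a routing that is $\rho$-approximate for both the asymmetric and the symmetric problem can be constructed in $\tau(n,\rho)\,n^{o(1)}$ rounds with probability $1-o(1)$.

*Proof:* Put $\xi=\rho^{1/(\kappa-1)}/\log^2n$. If $\xi<2$, then $\rho$ is polylogarithmic and Theorem 12 suffices. Otherwise, let $V'$ consist of $s$ and a sample containing each node independently with probability $1/\xi$. W.h.p., $|V'|\le m$ for a known $m=O(n\log n/\xi)$, which we may take to be at most $n$.

The destinations outside $V'$ start as *active*. For $\ell=1,2,4,\dots,\Delta$, each $\ell$-cell contains at most four active nodes. The one with the least name becomes the parent of the others, which retire. If the cell or an adjacent cell contains a node of $V'$, the survivor takes such a node as its parent and retires too. All nodes have retired after $\ell=\Delta$. By Lemma 4, this takes polylogarithmic time, and the parents learn their children.

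Let $S'$ consist of $S\cap V'$ and the nodes of $V'$ chosen as parents. Apply Theorem 12 to $V'$ with terminals $S'$; nothing is needed if $S'=\{s\}$. Together with the edges already chosen, this gives a routing for the session. The time is $m^\theta n^{o(1)}=\tau(n,\rho)\,n^{o(1)}$.

To bound the weight, traverse each edge of a fixed Steiner minimum tree for $S$ twice, starting and ending at $s$. Cut this tour into segments of $2z$ edges, where $z=\lceil C\xi\log n\rceil$. The last segment may be shorter, but it contains $s$. Every full segment has more than $z$ distinct nodes. So w.h.p. each segment $j$ contains a node $x_j\in V'$. If $L_j\ge1$ is its Euclidean length, Hölder's inequality gives
$$\sum_jL_j^\kappa\le(2z)^{\kappa-1}\cdot2W. \tag{7}$$

An active destination on segment $j$ retires at a level $\ell<2L_j$, by an edge shorter than $3\ell$. The segment meets $O(L_j/\ell)$ cells of such a level, and at most four nodes retire in each. Summing over $\ell$, these edges weigh $O(L_j^\kappa)$.

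Each node of $S'$ lies within distance $7L_j$ of some $x_j$; assign it to that segment. By the disk bound of [1], the nodes assigned to segment $j$ can be joined to $x_j$ with weight at most $6(7L_j)^\kappa$. Moreover, $\|x_jx_{j+1}\|\le L_j+L_{j+1}$. Hence $S'$ has a Steiner tree within $V'$ of weight $O(\sum_jL_j^\kappa)$.

By Theorem 12 and (7), the whole routing weighs $O((\xi\log n)^{\kappa-1}W)=O(\rho W/\log n)$. By (1), both ratios are at most $\rho$ for large $n$. ■

## IV. SUMMARY

We studied synchronized, position-aware nodes on a planar grid of polynomial size, with power control and $O(\log n)$-bit messages. In this setting, for $\kappa\ge2$ and $13\le\rho\le n^{\kappa-1}$, constructing a $\rho$-approximate min-power multicast routing takes $(n^{\kappa-1}/\rho)^{1/(3\kappa-1)}n^{\pm o(1)}$ rounds in the worst case. The guarantee known for SPF and MIPF can be achieved, up to $o(1)$, at the optimal exponent $(\kappa-1)/(3\kappa-1)$. The heuristics themselves need exponent at least $1/3$.

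The results are asymptotic, and the factor $n^{o(1)}$ is too large for the algorithm to be practical as written. It would be useful to make this factor polylogarithmic. Our algorithm also sends some long-range control messages, and we have not minimized the energy spent during construction. The joint tradeoff between construction time and construction energy remains open, as does the round complexity when the transmission range is capped or the positions are unknown.
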